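\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rst}{\mathcal{RST}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}

\begin{document}
\title{Roto-Scale-Translation Equivariant CNNs without Scale Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
CNNs that are equivariant to rotation, scaling and translation ($\rst$-CNNs) usually store, at each pixel, a response for every orientation and every scale. The scale axis is infinite, so implementations cut it off and lose exact equivariance. We prove that this axis can be removed altogether. Take any deep $\rst$-CNN with mean-zero first-layer filters, computed on the whole scale axis and max-pooled over orientation and scale. It can be approximated to any accuracy, on all but an arbitrarily small fraction of the pixels, by an exactly equivariant and deformation-robust steerable network that stores eight real numbers per pixel. The approximation is uniform over all images with bounded pixel values, however many octaves they span. For a linear readout and generic biases, it holds in relative $L^2$ error with either six channels or two hidden layers. The proof folds the scale axis onto a circle and cancels the resulting interference between scales exactly. We also show that one hidden layer is not enough, that the existing networks based on Riesz transforms are not enough at any size, and that the mean-zero hypothesis cannot be dropped.
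\end{abstract}

\section{Introduction}

There are two standard ways to build a symmetry into a convolutional neural network (CNN). A \emph{regular} network \cite{CW16} keeps one response for every pose of a filter. A \emph{steerable} network \cite{CW17,Harmonic,WC19} keeps, at each pixel, a vector in a finite-dimensional representation of the group of poses. For rotations the two designs are close, since a regular feature is a function on a circle and is well described by finitely many Fourier coefficients.

Scaling is different. Gao, Lin and Zhu \cite{GLZ} constructed regular networks for the joint roto-scale-translation group $\rst$, choosing the regular representation for its expressive power. Their features are indexed by a scale $\alpha\in\R$, which must be truncated in practice. Truncation breaks equivariance at the ends of the interval, an effect known as boundary leakage, and it ignores all structure outside the interval. Widening the interval costs memory: a layer with $M$ filters, $N_r$ orientations and $N_s$ scales stores $MN_rN_s$ numbers per pixel. Fourier truncation offers no direct remedy, because $L^2(\R)$ has no nonzero finite-dimensional shift-invariant subspace.

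This raises a basic question. Can finitely many numbers per pixel do the work of an infinite scale axis? An approximation theorem on compact sets of images would not answer it, since such a set essentially involves finitely many octaves. One needs a single finite network that is accurate on all images, including those with structure at arbitrarily many scales in the same place.

We show that such networks exist. The paper has three contributions.
\begin{enumerate}
\item Steerable $\rst$-CNNs approximate regular ones uniformly over all bounded images, at a fixed small width or a fixed small depth (Theorem~\ref{thm:main}). In particular, they are universal for continuous $\rst$-equivariant maps (Corollary~\ref{cor:univ}).
\item These networks are exactly equivariant, and their equivariance is Lipschitz stable under deformation, uniformly in scale (Theorem~\ref{thm:deform}).
\item Three impossibility results show that the second hidden layer, the nontrivial characters of the scaling group, and the mean-zero hypothesis are all needed (Theorem~\ref{thm:sharp}).
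\end{enumerate}

\section{Related Works}

\noindent\textbf{Scale-equivariant CNNs.} Regular networks for scaling appear in \cite{WW19,SESN,Zhu}, and joint rotation and scaling is treated in \cite{GLZ,Knigge,PL26}. Log-radial harmonics have been used to steer the scale of wavelets and filters \cite{Puspoki,Ghosh}. The closest architecture to ours is the Riesz network of Barisin, Schladitz and Redenbach \cite{Riesz}. It alternates Riesz transforms with pointwise nonlinearities and is scale equivariant without a scale channel. That work proves equivariance and demonstrates generalization to unseen scales experimentally. We know of no earlier approximation theorem for networks of this kind.

\noindent\textbf{Universality of equivariant networks.} Finite-dimensional steerable features are known to be universal in settings where the group of poses is compact \cite{Yarotsky,DM21}. Group convolutions, also over non-compact groups, are treated in \cite{KS20}. These results concern compact sets of inputs. Boyd and Chua \cite{BC85} approximated time-invariant systems with fading memory by Volterra series, uniformly over a non-compact set of signals. Our reduction to polynomials is in that spirit. The new step is to realize the resulting polynomials, which involve all scales, in a finite-dimensional feature space.

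\noindent\textbf{Borrowed tools.} Splitting scales into residue classes and expanding multilinear symbols in Fourier series are standard devices of Littlewood--Paley and Coifman--Meyer theory \cite{CM78}. Encoding a multiset by power sums is used in \cite{DeepSets}, and trading width for depth through registers in \cite{KL20}. Theorem~\ref{thm:deform} is an application of the commutator theorem of Calder\'on \cite{Cal65} and Coifman--Meyer \cite{CM78}. The lower bounds use lacunary transference as in \cite{Bourgain}, and the classical compatibility of the Hilbert transform with inner functions and planar Brownian motion.

\section{Regular and Steerable $\rst$-CNNs}

\subsection{Preliminaries}

\noindent\textbf{Group and images.} Identify $\R^2$ with $\C$. Rotations and scalings form the multiplicative group $H=\C\setminus\{0\}$. We write $h=2^\alpha e^{i\theta}$ and $dh=d\alpha\,d\theta/2\pi$. The group $\rst=H\ltimes\R^2$ acts on images by
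\[
D_{h,v}x(u)=x\big(h^{-1}(u-v)\big).
\]
For functions on $\R^2$, $\|\cdot\|$ is the $L^2$ norm. Our inputs are all grayscale images with bounded pixel values,
\[
\cB=\{x\in L^2(\R^2;\R):\ |x|\le1\}.
\]
No smoothness, bandwidth or support condition is imposed.

\noindent\textbf{Filters.} For a filter $W$ put $W_h(u)=|h|^{-2}W(h^{-1}u)$, so that $\widehat{W_h}(\xi)=\widehat W(\bar h\xi)$. Let $\cH$ be a separable real Hilbert space. We call $\Psi\in L^1(\R^2;\cH)$ a \emph{wavelet} if
\[
c(\Psi)^2:=\int_H\|\widehat\Psi(h)\|^2dh<\infty .
\]
Wavelets have mean zero, and every bounded, compactly supported filter of mean zero is a wavelet. By Plancherel's theorem and duality, for a wavelet $\Psi$ and a scalar wavelet $V$,
\begin{equation}\label{eq:planch}
\int_H\|\Psi_h*x\|^2dh=c(\Psi)^2\|x\|^2,\qquad
\Big\|\int_HV_h*y_h\,dh\Big\|^2\le c(V)^2\int_H\|y_h\|^2dh .
\end{equation}
The integral of $V_h*y_h$ is understood weakly in $L^2$. A real or complex filter $\psi$ is \emph{band-pass} if $\widehat\psi\in C_c^\infty(\R^2\setminus\{0\})$. The \emph{spectrum} of a function is the support of its Fourier transform, and $\Op(m)$ is the Fourier multiplier with symbol $m$.

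\subsection{Regular Architecture}

After a change of variables, the $\rst$-CNN of \cite{GLZ} reads
\begin{align*}
x^{(1)}(u,h,\lambda)&=\sigma\Big[\int x(u+hu')W^{(1)}_\lambda(u')\,du'+b^{(1)}_\lambda\Big],\\
x^{(l)}(u,h,\lambda)&=\sigma\Big[\sum_{\lambda'}\iint x^{(l-1)}(u+hu',hh',\lambda')W^{(l)}_{\lambda',\lambda}(u',h')\,du'dh'+b^{(l)}_\lambda\Big],
\end{align*}
where $\lambda$ runs over $M_l$ channels and $h$ over all of $H$. The zero image produces features that are constant in $(u,h)$. Subtracting them gives the centered features $x_c^{(l)}$. We consider three assumptions.

\noindent\textbf{(B1):} $\sigma$ is Lipschitz, and the filters are bounded and compactly supported.

\noindent\textbf{(B2):} The first-layer filters have mean zero. That is, the network ignores a constant offset in brightness.

\noindent\textbf{(B3):} $\sigma$ is differentiable at the finitely many pre-activation values produced by the zero image. This holds for almost every choice of biases.

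\begin{prop}\label{prop:form}
Assume \textbf{(B1)} and \textbf{(B2)}. For every $L$ and $\lambda$ there are a wavelet $\Psi$ and a continuous $\Phi:\cH\to\R$ with $\Phi(0)=0$ such that
\[
x_c^{(L)}(u,h,\lambda)=\Phi\big(\Psi_h*x(u)\big).
\]
Under \textbf{(B3)}, $\Phi$ is Fr\'echet differentiable at $0$.
\end{prop}

We therefore work with an arbitrary such pair $(\Psi,\Phi)$. The features are returned to the image plane either by max-pooling over poses, or linearly with a real scalar wavelet $V$:
\begin{equation}\label{eq:readout}
F_{\max}(x)(u)=\sup_{h\in H}\Phi\big(\Psi_h*x(u)\big),\qquad
F_{\rm lin}(x)=\int_HV_h*\Phi(\Psi_h*x)\,dh .
\end{equation}
The first readout suits detection and segmentation. The second suits image-to-image tasks and includes continuous wavelet shrinkage.

\subsection{Steerable Architecture}

Let $E$ be a finite-dimensional Euclidean space with an orthogonal representation $\rho$ of $H$. A field $y\in L^2(\R^2;E)$ transforms as $y\mapsto\rho(h)D_{h,v}y$. The complexification of $E$ splits into characters
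\[
\chi(h)=e^{i(\nu\theta+t\alpha)},\qquad \nu\in\Z,\ t\in\R .
\]
A complex channel that transforms by $\chi$ has \emph{type} $\chi$, and $t$ is its \emph{scale frequency}. Let $T_\chi$ be the unitary multiplier with symbol $\chi(1/\bar\xi)=(\xi/|\xi|)^\nu e^{-it\log_2|\xi|}$. Then
\[
T_\chi D_{h,v}=\chi(h)D_{h,v}T_\chi ,
\]
so $T_\chi$ multiplies the type by $\chi$. Every bounded equivariant linear map between fields is a Fourier multiplier. Since $H$ is transitive on nonzero frequencies, its entry from type $\chi$ to type $\chi'$ is a constant multiple of $T_{\chi'/\chi}$.

A \emph{steerable $\rst$-CNN} with $L$ hidden layers is a composition
\[
N=A_L\circ\sigma_L\circ A_{L-1}\circ\cdots\circ\sigma_1\circ A_0
\]
from scalar images to scalar images. Each $A_l$ is a bounded equivariant linear map. Each $\sigma_l$ applies, pixel by pixel, a globally Lipschitz $H$-equivariant map between finite-dimensional representations, with $\sigma_l(0)=0$. Biases are absorbed into $\sigma_l$ by centering. The \emph{width} is the largest real dimension of the representations used. By construction, $N$ commutes exactly with every $D_{h,v}$.

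\section{Removing the Scale Channel}

\subsection{Uniform Approximation}

\begin{thm}\label{thm:main}
Let $\Psi$ be a wavelet, let $\Phi:\cH\to\R$ be continuous with $\Phi(0)=0$, and let $\eps>0$.
\begin{enumerate}[label=(\alph*)]
\item There is a steerable $\rst$-CNN $N$ such that
\begin{equation}\label{eq:a}
\operatorname{area}\big\{u:\ |N(x)(u)-F_{\max}(x)(u)|>\eps\big\}\le\eps\|x\|^2\qquad\text{for all }x\in\cB .
\end{equation}
It can be chosen with three hidden layers, or alternatively with width eight.
\item If $\Phi$ is Fr\'echet differentiable at $0$, there is a steerable $\rst$-CNN $N$ such that
\begin{equation}\label{eq:b}
\|N(x)-F_{\rm lin}(x)\|\le\eps\|x\|\qquad\text{for all }x\in\cB .
\end{equation}
It can be chosen with two hidden layers, or alternatively with width six. The same holds for finite sums of such operators.
\end{enumerate}
\end{thm}

If $x$ is supported in a frame of area $A$, then $\|x\|^2\le A$. The exceptional set in \eqref{eq:a} thus has area at most an $\eps$ fraction of the frame. All proofs are in the appendix.

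\begin{rmk}
No truncation of the scale axis achieves \eqref{eq:b}. Restrict the integral in $F_{\rm lin}$ to $|\alpha|\le T$ and apply it to $D_{h,0}x$. By \eqref{eq:planch}, the output is $o(\|D_{h,0}x\|)$ as $h\to0$. For every $T$, the worst relative error is therefore at least that of the zero map.
\end{rmk}

\begin{cor}\label{cor:univ}
Let $F:L^2\to L^2$ be continuous and commute with every $D_{h,v}$. On each $L^2$-compact subset of $\cB$, $F$ is a uniform limit of steerable $\rst$-CNNs with two hidden layers, and also of those with width six.
\end{cor}

\subsection{Folding the Scale Axis}

The proof reduces both readouts to polynomial operators. A \emph{paraproduct of type $\chi$} is a map
\begin{equation}\label{eq:para}
\Pi(x)=\int_H\chi(h)\;\psi^0_h*\prod_{i=1}^k(\psi^i_h*x)\,dh,\qquad k\ge1,
\end{equation}
with band-pass filters $\psi^0,\dots,\psi^k$. It multiplies responses of the same scale, at every scale.

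A \emph{circuit} is a map built from $x$ by finitely many operators $T_\chi$ and pointwise products. Its output has the type given by the product of all characters that occur. Two shapes matter. With each $T$ standing for some $T_\chi$, they are
\[
\text{\emph{flat}: }\ T\Big(T\big(\textstyle\prod Tx\big)\cdot T\big(\prod Tx\big)\Big),\qquad
\text{\emph{chain}: }\ T\big(\cdots T(T(Tx\cdot Tx)\cdot Tx)\cdots Tx\big).
\]
The second factor of a flat circuit may be absent, and $Tx$ counts as a chain. For a map $\Gamma$ on $\cB$ and $2\le p<\infty$, put
\[
[\Gamma]_p=\sup_{x\in\cB\setminus\{0\}}\|\Gamma(x)\|_{L^p}\big/\|x\|^{2/p}.
\]

\begin{prop}\label{prop:fold}
Every paraproduct of type $\chi$ is a limit, in all the norms $[\,\cdot\,]_p$ simultaneously, of finite linear combinations of flat circuits of type $\chi$. The same holds with chains in place of flat circuits.
\end{prop}

The idea is to let all scales that differ by a power of a large number $q$ share one channel. This replaces $H$ by the compact torus $H/q^{\Z}$, where Fourier truncation works. Multiplying two such channels, $\sum_na_n$ and $\sum_nb_n$, creates unwanted terms $a_nb_{n'}$ with $n\ne n'$. Suppose, however, that $a_n$ and $b_n$ oscillate near the frequencies $q^n\xi$ and $q^n\zeta$. The wanted terms then sit near $q^n(\xi+\zeta)$, while the unwanted ones sit near $q^n\xi$ or $q^n\zeta$. One filter, periodic in scale, separates them at all scales at once. This fails when frequencies cancel, so the factors have to be multiplied in an order that avoids cancellation.

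Max-pooling needs a second idea. Paraproducts supply each pixel with power sums of the responses that share a channel. These power sums determine the individual responses, and hence their maximum.

\subsection{Stability under Input Deformation}

As in \cite{GLZ}, let $D_\tau x(u)=x(u-\tau(u))$.

\begin{thm}\label{thm:deform}
For every steerable $\rst$-CNN $N$ there is a constant $C_N$ such that
\[
\big\|N(D_{h,v}D_\tau x)-D_{h,v}D_\tau N(x)\big\|\le C_N\,|h|\,|\nabla\tau|_\infty\|x\|
\]
for all $x\in L^2$, all $(h,v)\in\rst$, and all Lipschitz $\tau$ with $|\nabla\tau|_\infty\le1/5$.
\end{thm}

The networks in Theorem~\ref{thm:main}(b) also inherit the robustness of their target. Indeed, $D_\tau$ preserves $\cB$ and has norm at most $5/4$. So for $x\in\cB$, the defect $\|N(D_\tau x)-D_\tau N(x)\|$ exceeds that of $F_{\rm lin}$ by at most $3\eps\|x\|$.

\section{Limits of the Construction}

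Fix a nonzero radial band-pass filter $\psi$ with $\widehat\psi\ge0$ supported in $1<|\xi|<6/5$. Fix also a radial $\varphi\in C_c^\infty(\R^2)$ with $0\le\widehat\varphi\le\widehat\varphi(0)=1$. Consider the one-layer regular networks
\[
F_3(x)=\int_H\psi_h*(\psi_h*x)^3\,dh,\qquad F_\varphi(x)=\sup_{h\in H}\operatorname{ReLU}(\varphi_h*x).
\]
Theorem~\ref{thm:main}(b) applies to $F_3$. The network $F_\varphi$ satisfies \textbf{(B1)} but not \textbf{(B2)}.

\begin{thm}\label{thm:sharp}
There is $\eps>0$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item No steerable network with one hidden layer, of any width, satisfies \eqref{eq:b} for $F_3$.
\item No steerable network whose scale frequencies all vanish, of any size, satisfies \eqref{eq:b} for $F_3$.
\item No steerable network at all satisfies \eqref{eq:a} for $F_\varphi$.
\end{enumerate}
\end{thm}

The proof uses only that the nonlinearities are Lipschitz and that the entries of the linear layers are finite combinations of operators $T_\chi$. Part (b) therefore also covers the Riesz networks of \cite{Riesz}.

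\begin{rmk}
Theorem~\ref{thm:main} is an expressivity result on the continuous plane. The network does not depend on the image or on its number of octaves, but we give no rate in $\eps$ for its total size or its Lipschitz constant. The operators $T_\chi$ are non-local, and we do not analyze their discretization. Finally, \eqref{eq:a} controls the pooled feature map at most pixels. It does not control its maximum over all pixels.
\end{rmk}

\appendix

\section{Proof of Proposition~\ref{prop:form}}

Write $g=(u,h)$ and $gg'=(u+hu',hh')$. Let $Q_l$ be a compact set containing the supports of the filters of layer $l$, with the measure $du'dh'$. Put $\cH=L^2(Q_L\times\dots\times Q_2;\R^{M_1})$, which is $\R^{M_1}$ if $L=1$.

Unrolling the recursion, $x_c^{(L)}(g,\lambda)$ is a fixed function $\Phi$ of the element $z\in\cH$ that lists the first-layer filter responses at the points $gg_L\cdots g_2$, $g_l\in Q_l$. If $g_L\cdots g_2=(u',h')$, the response in channel $\lambda'$ is
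\[
\int x(u+hw)\,(W^{(1)}_{\lambda'})_{h'}(w-u')\,dw .
\]
Hence $z=\Psi_h*x(u)$ for a bounded, compactly supported $\Psi$ of mean zero.

The map $\Phi$ is a composition of two kinds of steps, on spaces of finite measure. One integrates a variable against a bounded filter, and is bounded on both $L^1$ and $L^2$. The other is $y\mapsto\sigma(s+y)-\sigma(s)$, where $s$ is a pre-activation of the zero image, and is Lipschitz on $L^2$. So $\Phi$ is Lipschitz, $\Phi(0)=0$, and every intermediate function has $L^2$ norm $O(\|z\|)$.

Under \textbf{(B3)}, for each $\eta>0$ there is $C_\eta$ with
\[
|\sigma(s+y)-\sigma(s)-\sigma'(s)y|\le\eta|y|+C_\eta y^2 .
\]
Linearizing a nonlinear step thus makes an error $o(\|z\|)$ in $L^1$. By induction, every intermediate function is a bounded linear function of $z$ plus a remainder that is $o(\|z\|)$ in $L^1$. The final one is the number $\Phi(z)$. \qed

\section{Proof of Proposition~\ref{prop:fold}}

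We use Mikhlin's theorem \cite{Grafakos}: a symbol with $|\partial^\gamma m(\xi)|\le K|\xi|^{-|\gamma|}$ for $|\gamma|\le2$ defines an operator of norm at most $C_pK$ on $L^p(\R^2)$, $1<p<\infty$. Together with H\"older's inequality it gives
\begin{equation}\label{eq:rules}
[x\mapsto x]_p\le1,\qquad [T_\chi\Gamma]_p\le C_p(1+|\nu|+|t|)^2[\Gamma]_p,\qquad
\Big[\prod_{i=1}^r\Gamma_i\Big]_p\le\prod_{i=1}^r[\Gamma_i]_{rp}.
\end{equation}
Call a symbol \emph{$q$-periodic} if it is smooth on $\R^2\setminus\{0\}$ and $m(q\xi)=m(\xi)$. The \emph{periodization} of $m_0\in C_c^\infty(\R^2\setminus\{0\})$ is $\sum_{n\in\Z}m_0(q^{-n}\xi)$.

\begin{lemma}\label{lem:diag}
Let $\zeta_1,\dots,\zeta_r\in\R^2$ satisfy $\zeta_S:=\sum_{i\in S}\zeta_i\ne0$ for every nonempty $S\subset[r]=\{1,\dots,r\}$. There is $\delta>0$ such that, for every sufficiently large $q$, some $q$-periodic symbol $m$ has the following property. If $a_{i,n}\in L^2\cap L^\infty$ has spectrum in $q^nB(\zeta_i,\delta)$, and only finitely many $a_{i,n}$ are nonzero, then
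\[
\Op(m)\prod_{i=1}^r\sum_{n\in\Z}a_{i,n}=\sum_{n\in\Z}\prod_{i=1}^ra_{i,n}.
\]
\end{lemma}

\begin{proof}
Let $\mu$ and $R$ be the minimum and maximum of $|\zeta_S|$ over nonempty $S$, and set $\delta=\mu/8r$. For a term $\prod_ia_{i,n_i}$, let $n=\max_in_i$ and $S=\{i:n_i=n\}$. For large $q$ its spectrum lies in
\[
q^nB\big(\zeta_S,\ r\delta+r(R+\delta)/q\big)\subset q^nB(\zeta_S,\mu/4).
\]
Let $m$ be the periodization of a bump that equals $1$ on $B(\zeta_{[r]},\mu/4)$ and is supported in $B(\zeta_{[r]},\mu/2)$. All the balls $B(\zeta_S,\mu/2)$ lie in the annulus $\mu/2\le|\xi|\le2R$, whose dilates by powers of $q$ are disjoint once $q>4R/\mu$. If $S\ne[r]$, then $|\zeta_S-\zeta_{[r]}|=|\zeta_{[r]\setminus S}|\ge\mu$. So $\Op(m)$ annihilates the terms with $S\ne[r]$ and fixes those with $S=[r]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fold}]
\emph{Step 1: localization.} Fix $\psi^0$. It suffices to find, for any nonzero $\xi_1,\dots,\xi_k$, a radius $\rho>0$ such that the conclusion holds whenever each $\psi^i$ has spectrum in $B(\xi_i,\rho)$. Indeed, the resulting products of balls cover the compact set $\prod_{i\ge1}\operatorname{supp}\widehat{\psi^i}$. Split each $\widehat{\psi^i}$ by a smooth partition of unity so fine that every product of supports lies in one member of the cover, and expand \eqref{eq:para} by multilinearity.

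Put $\eta=\sum_i\xi_i$. If $\eta=0$, then for small $\rho$ the filter $\psi^0_h$ annihilates the product, and $\Pi=0$. Assume from now on that $\eta\ne0$.

\emph{Step 2: an order of multiplication.} For flat circuits, choose a line through the origin that contains no $\xi_i$. It splits the indices into sets $I$ and $J$. Each of the families $(\xi_i)_{i\in I}$ and $(\xi_i)_{i\in J}$ lies in an open half-plane, so it satisfies the hypothesis of Lemma~\ref{lem:diag}. So does the pair $(\xi_I,\xi_J)$, because $\xi_I+\xi_J=\eta\ne0$. If $I$ or $J$ is empty, only one family is needed.

For chains, relabel so that $\xi_i\cdot\eta$ is non-increasing in $i$. Then $(\xi_1+\dots+\xi_j)\cdot\eta\ge j|\eta|^2/k>0$ for every $j$. Hence each pair $(\xi_1+\dots+\xi_{j-1},\xi_j)$, $2\le j\le k$, satisfies the hypothesis.

In either case take $k\rho$ smaller than $|\eta|/2$ and than all the numbers $\delta$ given by the lemma. Take $q$ large with $\chi(q)=1$.

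\emph{Step 3: folding.} Suppose first that $x\in L^2\cap L^\infty$ has compact spectrum not containing $0$. Then only finitely many $a_{i,n}=\psi^i_{q^{-n}}*x$ are nonzero. The periodization of $\widehat{\psi^i}$ maps $x$ to $\sum_na_{i,n}$. A product $\prod_{i\in S}a_{i,n}$ has spectrum in $q^nB(\xi_S,k\rho)$. We may therefore apply Lemma~\ref{lem:diag} successively, in the order of Step~2, to obtain $\sum_n\prod_{i=1}^ka_{i,n}$.

The $n$th term of this sum has spectrum in $q^nB(\eta,|\eta|/2)$. For large $q$, the periodization of $\widehat{\psi^0}$ acts on it as convolution with $\psi^0_{q^{-n}}$. Merge this symbol with the preceding one and conjugate by $D_{h,0}$. We obtain $q$-periodic symbols $m^1,\dots,m^s$ such that, for all $h\in H$,
\begin{equation}\label{eq:exact}
\sum_{n\in\Z}\psi^0_{hq^n}*\prod_{i=1}^k(\psi^i_{hq^n}*x)=\Gamma\big[\Op(m^1_h),\dots,\Op(m^s_h)\big](x),\qquad m^j_h(\xi)=m^j(\bar h\xi).
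\end{equation}
Here $\Gamma[\cdots]$ is the flat or chain expression with the listed operators in its $s$ slots. It is linear in each slot.

\emph{Step 4: Fourier expansion.} Each $m^j$ is a smooth function on the torus $H/q^\Z$. Hence
\[
\Op(m^j_h)=\sum_{\chi':\,\chi'(q)=1}c^j_{\chi'}\,\chi'(h)^{-1}T_{\chi'},
\]
with coefficients that decay faster than any power of the frequency. Insert this in \eqref{eq:exact}, multiply by $\chi(h)$, and integrate over $1\le|h|<q$. Orthogonality of characters gives
\begin{equation}\label{eq:series}
\Pi(x)=\log_2q\sum_{\chi_1\cdots\chi_s=\chi}c^1_{\chi_1}\cdots c^s_{\chi_s}\;\Gamma[T_{\chi_1},\dots,T_{\chi_s}](x).
\end{equation}
By Mikhlin's theorem and H\"older's inequality, the series converge absolutely as $k$-linear maps from $L^{2k}$ to $L^2$. This justifies the interchanges.

For general $x\in\cB$, take a real $\phi$ with $\widehat\phi\in C_c^\infty$ equal to $1$ near $0$, and put $x_j=(\phi_{1/j}-\phi_j)*x$. The $x_j$ satisfy the assumption of Step~3. They are uniformly bounded and converge to $x$ in $L^2$ and in $L^{2k}$. By \eqref{eq:planch}, $\Pi$ is $L^2$-Lipschitz on uniformly bounded images. So \eqref{eq:series} holds on $\cB$. Finally, by \eqref{eq:rules} the series converges absolutely in every $[\,\cdot\,]_p$.
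\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Three Preparations}

\noindent\textbf{Clipping.} Let $\kappa_R(y)=y\min(1,R/|y|)$ on $\C$. This map is $1$-Lipschitz, commutes with phases, and satisfies $|\kappa_R(y)-y|\le|y|^2/R$. Given a circuit $\Gamma$, form $\Gamma^R$ by applying $\kappa_R$ to every factor before it is multiplied. A clipped product is globally Lipschitz and equivariant, and it vanishes at $0$. For any two maps,
\[
[\kappa_R\circ\Gamma'-\Gamma]_p\le[\Gamma'-\Gamma]_p+R^{-1}[\Gamma]_{2p}^2 .
\]
With \eqref{eq:rules}, induction on the circuit gives $[\Gamma^R-\Gamma]_p\to0$ as $R\to\infty$, for every $p$.

\noindent\textbf{From circuits to networks.} Finitely many clipped flat circuits can be evaluated in parallel with two hidden layers.

Chains can be evaluated one after another with registers $(x,s,a,b)\in\R\times\R\times\C\times\C$. A chain starts with $a\leftarrow Tx$. It continues by repeating $b\leftarrow Tx$, then $a\leftarrow\kappa_R(a)\kappa_R(b)$, then $a\leftarrow Ta$. When a chain of trivial type with coefficient $c$ is complete, $\re(ca)$ is added to $s$. Every step is equivariant, and the width is six. With one more complex register, holding the product of completed chains, width eight suffices for linear combinations of products of chains whose total type is trivial.

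\noindent\textbf{Compactness and density.} Let $Z$ be the closure of $\{\int\Psi(w)y(w)\,dw:|y|\le1\}$. It contains $\Psi_h*x(u)$ for all $x\in\cB$, $u$ and $h$. It is compact, since $\Psi$ is an $L^1$ limit of functions with finite-dimensional range.

A real scalar wavelet $W$ can be approximated by real band-pass filters in $L^1$ and in $c(\cdot)$ simultaneously. First, with $\phi$ as above, $(\phi_{1/j}-\phi_j)*W\to W$. The convergence holds in $L^1$ because $W$ has mean zero, and in $c(\cdot)$ by dominated convergence. Next, mollify the Fourier transform with an even bump. This converges in $L^1$, so the symbols converge uniformly, with supports in a fixed compact subset of $\R^2\setminus\{0\}$.

\subsection{Proof of Part (b)}

Let $\ell$ be the derivative of $\Phi$ at $0$. Multiplying $\Phi-\ell$ by a cutoff gives $r>0$ and a continuous $\Phi_1$ that vanishes for $\|z\|\le r$ and satisfies $|\Phi-\ell-\Phi_1|\le\eps\|z\|$.

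Fix an orthonormal basis of $\cH$. Choose a projection $\pi$ onto finitely many coordinates with $\|\ell-\ell\circ\pi\|\le\eps$ and $\|z-\pi z\|\le r/2$ on $Z$. On $Z$, the function $\Phi_1$ vanishes wherever $\|\pi z\|\le r/2$, so $\Phi_1(z)/\|\pi z\|^2$ is continuous there. By the Stone--Weierstrass theorem it is uniformly close to a polynomial $Q$ in finitely many coordinates. Thus $P(z)=\ell(\pi z)+\|\pi z\|^2Q(z)$ can be made to satisfy
\[
|\Phi(z)-P(z)|\le3\eps\|z\|\qquad(z\in Z).
\]
By \eqref{eq:planch}, $F_{\rm lin}$ is well defined on $\cB$, and replacing $\Phi$ by $P$ changes it by at most $3\eps\,c(V)c(\Psi)$ in $[\,\cdot\,]_2$.

The polynomial $P$ is Lipschitz on bounded sets and $P(0)=0$. By \eqref{eq:planch} again, we may replace $V$ and the finitely many relevant coordinates of $\Psi$ by band-pass filters, at an arbitrarily small cost in $[\,\cdot\,]_2$. Expanding $P$ into monomials gives a finite sum of paraproducts of trivial type. Apply Proposition~\ref{prop:fold}, clip, and take real parts. Since $\eps$ was arbitrary, (b) follows, for one operator or a finite sum. \qed

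\subsection{Proof of Part (a)}

\emph{Step 1: profiles.} Approximate $\Phi$ uniformly on $Z$ by a polynomial in finitely many coordinates that vanishes at $0$. Replace those coordinates of $\Psi$ by $L^1$-close band-pass filters. Both changes alter $F_{\max}$ by an arbitrarily small amount, uniformly in $x\in\cB$ and $u$. Then split each filter by a partition of unity. We may thus assume that
\[
F_{\max}(x)(u)=f(y_u),\qquad y_u(h)=\big(\psi^i_h*x(u)\big)_{i\le d}\in\C^d,\qquad f(y)=\sup_h\Phi(y(h)).
\]
Here $\Phi:\C^d\to\R$ is continuous, $\Phi(0)=0$, and each $\psi^i$ is band-pass with spectrum in an open half-plane $\{\xi:\xi\cdot w_i>0\}$.

There is $C_0$, depending only on the filters, such that every $y_u$ is bounded by $C_0$ and $C_0$-Lipschitz in $(\alpha,\theta)$. Let $\cY$ be the set of all $y:H\to\C^d$ with these two properties and $\int|y|^2dh\le K$. By \eqref{eq:planch} and Markov's inequality, we can fix $K$ so that
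\begin{equation}\label{eq:bad}
\operatorname{area}\{u:y_u\notin\cY\}\le\eps\|x\|^2\qquad(x\in\cB).
\end{equation}
For $y\in\cY$, we have $|y|\ge|y(h)|/2$ on the disk about $h$ of radius $|y(h)|/2C_0\le1/2$. Applying this at the points $2^nh$, whose disks are disjoint, gives a constant $K'$ with
\begin{equation}\label{eq:l4}
\sum_{n\in\Z}|y(2^nh)|^4\le K'\qquad(y\in\cY,\ h\in H).
\end{equation}
In particular, $f$ is nonnegative on $\cY$. It is also bounded.

\emph{Step 2: computable moments.} For an index $i$ and a monomial $Q$ in $(z,\bar z)$, $z\in\C^d$, consider $M(z)=z_i^jQ(z)$. Fix $j_0=j_0(i,Q)\ge5$ so large that, for $j\ge j_0$, the sum of the spectra of the corresponding filters lies in $\{\xi\cdot w_i>0\}$. Call these monomials \emph{admissible}. The sum of spectra is then a compact set avoiding $0$, so some band-pass $\psi^0$ has symbol $1$ on it. Hence, for every character $\chi$,
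\begin{equation}\label{eq:moment}
u\mapsto\int_H\chi(h)M(y_u(h))\,dh
\end{equation}
is a paraproduct of type $\chi$ applied to $x$. The integral converges absolutely for almost every $u$ by \eqref{eq:planch}.

\emph{Step 3: power sums determine the responses.} Let $\mathcal S$ be the set of sequences $\mathbf z=(z_n)_{n\ge1}$ in $\C^d$ with non-increasing norms and $\sum|z_n|^4\le K'$. Since $|z_n|\le(K'/n)^{1/4}$, this set is compact in $\ell^5$. The functions $\sup_n\Phi(z_n)$ and $p_M(\mathbf z)=\sum_nM(z_n)$, for admissible $M$, are continuous on it.

Suppose that $p_M(\mathbf z)=p_M(\mathbf z')$ for all admissible $M$. Fix $i$ and $Q$, and for $w\in\C\setminus\{0\}$ put
\[
a(w)=\sum_{n:\,z_{n,i}=w}Q(z_n)-\sum_{n:\,z'_{n,i}=w}Q(z'_n).
\]
Then $\sum_w|a(w)||w|^{j_0}<\infty$, and $\sum_wa(w)w^j=0$ for all $j\ge j_0$. The relevant $w$ accumulate only at $0$, so
\[
\zeta\mapsto\sum_w\frac{a(w)w^{j_0}}{1-w\zeta}
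\]
is meromorphic on $\C$. Its Taylor series at $0$ vanishes, so it has no poles and $a\equiv0$. As $Q$ is arbitrary, the finite multisets $\{z_n:z_{n,i}=w\}$ and $\{z'_n:z'_{n,i}=w\}$ coincide. Thus $\mathbf z$ and $\mathbf z'$ have the same nonzero entries. Both tend to $0$, so $\sup_n\Phi(z_n)=\sup_n\Phi(z_n')$.

By compactness of $\mathcal S^2$, there are admissible $M_1,\dots,M_J$ and $\delta>0$ such that
\begin{equation}\label{eq:sep}
\max_{j\le J}|p_{M_j}(\mathbf z)-p_{M_j}(\mathbf z')|\le\delta\quad\Longrightarrow\quad\big|\sup_n\Phi(z_n)-\sup_n\Phi(z_n')\big|\le\eps .
\end{equation}

\emph{Step 4: a pointwise decoder.} For $y\in\cY$, consider the functions $h\mapsto\sum_nM_j(y(2^nh))$ on the torus $H/2^\Z$. By \eqref{eq:l4} and $\deg M_j\ge5$, they are Lipschitz uniformly in $y$. So Fej\'er means of one fixed order approximate all of them within $\delta/3$. Their Fourier coefficients are the moments $\int_H\chi\,M_j(y)\,dh$ with $\chi(2)=1$. Let $\mathbf p(y)$ be the finite vector of the moments used by these Fej\'er means.

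For each $h$, the sequence $(y(2^nh))_n$ can be rearranged, up to zero entries, into an element of $\mathcal S$. Apply \eqref{eq:sep} for each $h$ and take the supremum over $h$. This gives $\delta'>0$ with
\[
|\mathbf p(y)-\mathbf p(y')|\le\delta'\quad\Longrightarrow\quad|f(y)-f(y')|\le\eps\qquad(y,y'\in\cY).
\]
Put $\Lambda=(1+\sup_\cY f)/\delta'$ and
\[
g(\mathbf p)=\inf_{y\in\cY}\big(f(y)+\Lambda|\mathbf p-\mathbf p(y)|\big).
\]
Then $g$ is $\Lambda$-Lipschitz, $g(0)=0$, and $f(y)-\eps\le g(\mathbf p(y))\le f(y)$ on $\cY$. The shift $y\mapsto y(\cdot/h_0)$ preserves $\cY$ and $f$, and it multiplies each moment by its character $\chi(h_0)$. Hence $g$ is $H$-invariant and may be used as a nonlinearity.

\emph{Step 5: the networks.} By \eqref{eq:moment}, each coordinate of $u\mapsto\mathbf p(y_u)$ is a paraproduct of $x$. Approximate this vector field within $\eps^{3/2}/\Lambda$ in $[\,\cdot\,]_2$ by combinations of clipped flat circuits, and apply $g$ as a third hidden layer. By \eqref{eq:bad} and Chebyshev's inequality, the output is within $2\eps$ of $f(y_u)$ outside a set of area $2\eps\|x\|^2$.

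For the narrow network, approximate $g$ within $\eps$, on a ball about $0$ containing $\mathbf p(\cY)$, by a polynomial in $(\mathbf p,\bar{\mathbf p})$ without constant term. Average it over the closure of the image of $H$, a compact group of diagonal unitary matrices. The error does not increase, and only monomials of trivial type survive. The conjugate of a paraproduct is a paraproduct. So by Proposition~\ref{prop:fold} and \eqref{eq:rules}, this polynomial of $\mathbf p(y_u)$ is a limit in $[\,\cdot\,]_2$ of linear combinations of products of chains with trivial total type. Clipping and taking real parts gives a network of width eight, and we conclude as before. Since $\eps$ was arbitrary, (a) follows. \qed

\section{Proof of Corollary~\ref{cor:univ}}

Let $\mathcal K\subset\cB$ be compact. Take a real radial band-pass $V$ with $c(V)=1$, so that $\int V_h*V_h*y\,dh=y$ on $L^2$. Take a sequence of real band-pass filters that is dense in $L^2$. With rapidly decreasing positive weights, they are the coordinates of an $\ell^2$-valued wavelet $\Psi$ for which $x\mapsto\Psi*x(0)$ is continuous and injective on $L^2$.

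A continuous injection between Polish spaces has a Borel range and a Borel inverse. So there is a Borel function $\Phi_F$ with $\Phi_F(\Psi*x(0))=V*F(x)(0)$. Translation equivariance forces $F(0)=0$, hence $\Phi_F(0)=0$. Applying the definition to $x(u+h\,\cdot)$ gives
\[
\Phi_F(\Psi_h*x)=V_h*F(x),\qquad F(x)=\int_HV_h*\Phi_F(\Psi_h*x)\,dh .
\]
Let $\mathcal L$ be the linear space of operators $F_{\rm lin}$ with these $V$ and $\Psi$, and with $\Phi$ continuous and zero near $0$.

Given a probability measure $\mu$ on $\mathcal K$, push $\mu\otimes du\otimes dh$ forward by $(x,u,h)\mapsto\Psi_h*x(u)$. By \eqref{eq:planch}, the resulting measure is finite outside each ball about $0$, and $\Phi_F$ is square integrable for it. So $\Phi_F$ is an $L^2$ limit of continuous functions that vanish near $0$. By \eqref{eq:planch} again,
\begin{equation}\label{eq:mean}
\inf_{F'\in\mathcal L}\int\|F'(x)-F(x)\|^2d\mu(x)=0 .
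\end{equation}
Consider the set of functions in $C(\mathcal K)$ that strictly exceed $\|F'(\cdot)-F(\cdot)\|^2$ for some $F'\in\mathcal L$. It is open, convex and upward closed. If it missed a constant $\eps>0$, the Hahn--Banach theorem would give a probability measure contradicting \eqref{eq:mean}. Hence $F$ is a uniform limit on $\mathcal K$ of elements of $\mathcal L$. Now apply Theorem~\ref{thm:main}(b). \qed

\section{Proof of Theorem~\ref{thm:deform}}

We use the following commutator theorem \cite{Cal65,CM78}; see also \cite{Taylor}. If $m$ is smooth and $|\partial^\gamma m(\xi)|\le C_\gamma(1+|\xi|)^{1-|\gamma|}$ for all $\gamma$, then for every bounded Lipschitz function $a$,
\[
\|[\Op(m),a]\|_{L^2\to L^2}\le C_m\big(\|\nabla a\|_\infty+\|a\|_\infty\big).
\]
Apply it to the symbol of $T_\chi\partial_j$, cut off near $0$, and to the function $\eta\,a(\cdot/\eta)$. Undo the dilation using the homogeneity of the symbol, and let $\eta\to0$. This gives $\|[T_\chi\partial_j,a]\|\le C_\chi\|\nabla a\|_\infty$. For a bounded Lipschitz vector field $X$, the operator
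\[
[X\cdot\nabla,T_\chi]=\sum_j[X_j,T_\chi\partial_j]+T_\chi\circ(\operatorname{div}X)
\]
therefore has norm at most $C_\chi'|\nabla X|_\infty$.

Suppose that $\tau$ is smooth and bounded. For $0\le s\le1$, put $U_s=D_{s\tau}$ and $X_s=\tau\circ(\mathrm{id}-s\tau)^{-1}$. Then $\|U_s^{\pm1}\|\le5/4$ and $|\nabla X_s|_\infty\le\frac54|\nabla\tau|_\infty$. On the Sobolev space $H^1$,
\[
\frac{d}{ds}\,U_sT_\chi U_s^{-1}=-U_s\,[X_s\cdot\nabla,T_\chi]\,U_s^{-1}.
\]
Integrating gives $\|[D_\tau,T_\chi]\|\le C_\chi''|\nabla\tau|_\infty$. A general $\tau$ is a locally uniform limit of smooth bounded fields with no larger Lipschitz constant. The operators $D_\tau$ then converge strongly, so the bound persists.

Let $D_\tau$ act on each channel. It commutes exactly with the pointwise layers. For a linear layer $A$,
\[
\|Ay'-D_\tau Ay\|\le\|A\|\,\|y'-D_\tau y\|+C_A|\nabla\tau|_\infty\|y\| .
\]
Induction over the layers gives $\|N(D_\tau x)-D_\tau N(x)\|\le C_N|\nabla\tau|_\infty\|x\|$. Finally, $D_{h,v}$ commutes with $N$ and multiplies norms by $|h|$. \qed

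\section{Proof of Theorem~\ref{thm:sharp}}

We test the networks on stripes at widely separated scales. Let $\mathbb T^n$ be the torus with coordinates $s_1,\dots,s_n$ and normalized measure. For a function $G$ on $\R^2\times\mathbb T^n$ put
\[
J_qG(u)=G(u,qu_1,q^2u_1,\dots,q^nu_1).
\]
A \emph{test function} is a trigonometric polynomial in $s$ with coefficients in $C_c^\infty(\R^2)$. For these, $\|J_qG\|\to\|G\|$ as $q\to\infty$, by the Riemann--Lebesgue lemma. For $G\in L^2(\R^2\times\mathbb T^n)$, write $x_q\rightsquigarrow G$ if $\limsup\|x_q-J_qG'\|\le\|G-G'\|$ for every test function $G'$. Norms and inner products pass to such limits. Also $J_qG\rightsquigarrow G$ whenever $G(u,s)=c(u)p(s)$ with $c\in L^2$ and $p$ continuous.

Define $\widetilde T_\chi$ on a mode $c(u)e^{ik\cdot s}$ as follows. If $k\ne0$ and $k_l$ is its last nonzero entry, multiply by $\chi(1/k_l)$. If $k=0$, apply $T_\chi$ to $c$. Let $\widetilde N$ be $N$ with each $T_\chi$ replaced by $\widetilde T_\chi$.

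\begin{lemma}\label{lem:transfer}
For every network $N$ there is a sequence $q\to\infty$ along which $x_q\rightsquigarrow G$ implies $N(x_q)\rightsquigarrow\widetilde N(G)$.
\end{lemma}

\begin{proof}
By simultaneous Diophantine approximation, choose $q\to\infty$ with $\chi(q)\to1$ for the finitely many characters in $N$. All layers are Lipschitz, so it suffices to treat one layer and $x_q=J_qG$ with $G$ a test function. A mode with $k\ne0$ has carrier frequency $k_lq^l(1+o(1))$. At any fixed offset from that frequency, the symbol of $T_\chi$ tends to $\chi(1/k_l)$, and dominated convergence applies. For a pointwise layer, approximate the nonlinearity uniformly on the range of $G$ by a polynomial vanishing at $0$. Such a polynomial maps test functions to test functions and commutes with $J_q$.
\end{proof}

Fix a nonzero Schwartz window $0\le\omega\le1$ with compact spectrum, and put $\gamma=\frac38\int\widehat\psi(h)^4dh>0$. For large $q$, the response $\psi_h*(\omega\cos qu_1)$ vanishes unless $1<q|h|<6/5$. There it equals $\widehat\psi(qh)\,\omega\cos qu_1+O(1/q)$ in every $L^p$. Since $\cos^3s=\frac34\cos s+\frac14\cos3s$ and the output filter removes the third harmonic,
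\begin{equation}\label{eq:grating}
F_3(\omega\cos qu_1)=2\gamma\,\omega^3\cos qu_1+O(1/q)\quad\text{in }L^2 .
\end{equation}

\subsection{Proof of Part (a)}

For $a,b\in[0,\frac12]$, let $G=\omega\cdot(a\cos s_1+b\cos s_2)$ and $x_q=J_qG\in\cB$. The two gratings excite disjoint ranges of $h$. By \eqref{eq:grating}, the coefficient of $e^{is_2}$ in the limit of $F_3(x_q)$ is $\gamma b^3\omega^3$.

Let $N=A_1\sigma_1A_0$. At each $u$, the vector $\widetilde A_0G$ is a real-linear function of $ae^{is_1}+be^{is_2}$. So the coefficient of $e^{is_2}$ in $\widetilde N(G)$ has the form
\[
c_u(a,b)=\int_{\mathbb T^2}S_u(ae^{is_1}+be^{is_2})\,e^{-is_2}\,ds,
\]
where $S_u:\C\to\C$ is Lipschitz and independent of $a$ and $b$. If \eqref{eq:b} holds, Lemma~\ref{lem:transfer} gives
\[
\|c_u(a,b)-\gamma b^3\omega(u)^3\|_{L^2(du)}\le\eps\|\omega\| .
\]
By Green's formula, $c_u(a,b)/b$ is the mean of $\partial S_u/\partial z$ over the disk of radius $b$ about $ae^{is_1}$, averaged over $s_1$. Let $\mu_b$ be the uniform probability measure on the disk of radius $b$ about $0$. Then
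\[
\int\frac{c_u(|w|,b)}{b}\,d\mu_{b'}(w)=\int\frac{\partial S_u}{\partial z}\,d(\mu_b*\mu_{b'}),
\]
which is symmetric in $b$ and $b'$. The left side is within $\eps\|\omega\|/b$ of $\gamma b^2\omega^3$. Taking $\{b,b'\}=\{\frac12,\frac14\}$ yields $\frac3{16}\gamma\|\omega^3\|\le6\eps\|\omega\|$. This fails for small $\eps$. \qed

\subsection{Proof of Part (b)}

Take $n=1$ and $G=\omega\cos s$. Consider the Blaschke product
\[
I(z)=z\,\frac{z+1/2}{1+z/2}=\sum_{k\ge1}I_kz^k,\qquad I_1=\tfrac12,\quad|I_k|=3\cdot2^{-k}\ \ (k\ge2).
\]
It has modulus one on the circle, and its positive powers have only positive frequencies. So the substitution $C_I$ of $I(e^{is})$ for $e^{is}$ is an isometry that preserves the positive, negative and zero frequency parts. If $\chi$ has scale frequency $0$, then $\chi(1/k)$ depends only on the sign of $k$, and $C_I$ commutes with $\widetilde T_\chi$. It also commutes with pointwise layers. By Lemma~\ref{lem:transfer}, $\langle N(x_q),x_q\rangle$ has the same limit for $x_q=J_qG$ and for $x_q=J_qC_IG$. Both families lie in $\cB$ and have norm at most $\|\omega\|$.

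On the other hand, $\Theta(x)=\langle F_3(x),x\rangle^{1/4}$ is the $L^4(du\,dh)$ norm of $\psi_h*x$. By \eqref{eq:grating}, $\Theta(J_qG)\to\Theta_0:=(\gamma\int\omega^4)^{1/4}$. The first five harmonics of $J_qC_IG$ excite disjoint ranges of $h$. Moreover $\sum_kI_k^4=\frac25$ and $\sum_{k\ge6}|I_k|=\frac3{32}$. By the triangle inequality,
\[
\limsup\Theta(J_qC_IG)\le\Big(\big(\tfrac25\big)^{1/4}+\tfrac3{32}\Big)\Theta_0<0.9\,\Theta_0 .
\]
Hence \eqref{eq:b} implies $(1-0.9^4)\Theta_0^4\le2\eps\|\omega\|^2$. This fails for small $\eps$. \qed

\subsection{Proof of Part (c)}

\emph{The images.} For $\delta>0$ let $n=\lceil\delta^{-3}\rceil$. Define a martingale on $\mathbb T^n$, with values in the closed unit disk, by
\[
Y_0=0,\qquad Y_l=Y_{l-1}+d_l,\qquad d_l=\min(\delta,1-|Y_{l-1}|)\,e^{is_l},
\]
and put $Y^*=\max_{0\le l\le n}\re Y_l$. Until it comes within $\delta$ of the circle, $Y$ is a random walk. Afterwards it moves by $O(\sqrt\delta)$ in $L^2$, by Doob's inequality. By Donsker's theorem, $(Y_n,Y^*)$ converges in law to $(\beta,\beta^*)$ as $\delta\to0$. Here $\beta$ is the exit point from the unit disk of planar Brownian motion started at $0$, and $\beta^*$ is the maximum of its real part before exit.

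Let $\Omega$ be the open unit square, $G_\delta=1_\Omega\re Y_n$, and $x_q=J_qG_\delta\in\cB$.

\emph{The target sees the maximum.} Fix $\delta$ and $u\in\Omega$. As $k\to\infty$,
\[
\varphi_h*(1_\Omega e^{iku_1})(u)=\widehat\varphi(kh)e^{iku_1}+o(1)
\]
uniformly in $h$. For small $|h|$ this is exact, and for the remaining $h$ both terms tend to $0$ uniformly. Also $\widehat\varphi$ is uniformly continuous in $\log|\xi|$. Approximating each amplitude $|d_l|$ uniformly by a trigonometric polynomial in $s_1,\dots,s_{l-1}$, we get
\[
\varphi_h*x_q(u)=\sum_l\widehat\varphi(q^lh)\,J_q(\re d_l)(u)+o(1)
\]
uniformly in $h$. Up to $o(1)$, the weights $\widehat\varphi(q^lh)$ range over the patterns $(1,\dots,1,t,0,\dots,0)$ with $0\le t\le1$. Hence $F_\varphi(x_q)(u)=J_qY^*(u)+o(1)$. If $N$ satisfies \eqref{eq:a}, Lemma~\ref{lem:transfer} gives, for every $\delta$,
\begin{equation}\label{eq:close}
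\int_\Omega\mathbb E\min\big(1,|\widetilde N(G_\delta)-Y^*|\big)\,du\le2\eps .
\end{equation}

\emph{The network sees only the exit point.} Call a family $(y_\delta)$ \emph{terminal} if, for every $\eta>0$, there is a polynomial $P(u,z)$ in $(z,\bar z)$ with coefficients in $C_c^\infty(\R^2)$ such that $\limsup_{\delta\to0}\|y_\delta-P(u,Y_n)\|\le\eta$. The family $G_\delta$ is terminal. Pointwise layers preserve this property by the Weierstrass theorem.

For linear layers, note that $|Y_n|\to1$ in probability, so we may assume that $P$ contains only pure powers of $z$ and of $\bar z$. For $k\ge1$, telescoping gives
\[
Y_n^k=\sum_lkY_{l-1}^{k-1}d_l+\sum_lr_l,\qquad|r_l|\le2^k\delta|d_l| .
\]
The $r_l$ are martingale differences and $\sum_l\mathbb E|d_l|^2\le1$, so the second sum has norm at most $2^k\delta$. Every mode of the first sum has last nonzero entry $1$. Up to $O(\delta)$, therefore, $\widetilde T_\chi$ fixes $c(u)Y_n^k$ and multiplies $c(u)\bar Y_n^k$ by $\chi(-1)$. It maps $c(u)$ to $T_\chi c$. So linear layers also preserve the property, and $\widetilde N(G_\delta)$ is terminal.

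\emph{Conclusion.} Take $\eta=\eps$ and let $\delta\to0$ in \eqref{eq:close}. This gives
\[
3\eps\ge\inf_{p}\ \mathbb E\min\big(1,|p(\beta)-\beta^*|\big),
\]
the infimum being over Borel functions. If the infimum were zero, $\beta^*$ would almost surely be a function $p(\beta)$. The set $\{p<\frac12\}$ would then have positive length, since $\beta$ is uniform on the circle and $\mathbb P(\beta^*<\frac12)>0$. But with positive probability the Brownian motion reaches the line $\re z=\frac12$ inside the disk. By the strong Markov property and positivity of the Poisson kernel, it then exits through $\{p<\frac12\}$ with positive probability. This is a contradiction. So the infimum is a positive absolute constant, and \eqref{eq:a} fails for small $\eps$. \qed

\begin{thebibliography}{99}
\small

\bibitem{Riesz} T.~Barisin, K.~Schladitz, and C.~Redenbach. Riesz networks: scale invariant neural networks in a single forward pass. arXiv:2305.04665, 2023.

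\bibitem{Bourgain} J.~Bourgain. Some remarks on Banach spaces in which martingale difference sequences are unconditional. \emph{Ark. Mat.}, 21, 1983.

\bibitem{BC85} S.~Boyd and L.~O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. \emph{IEEE Trans. Circuits Syst.}, 32, 1985.

\bibitem{Cal65} A.~P. Calder\'on. Commutators of singular integral operators. \emph{Proc. Natl. Acad. Sci. USA}, 53, 1965.

\bibitem{CW16} T.~Cohen and M.~Welling. Group equivariant convolutional networks. In \emph{ICML}, 2016.

\bibitem{CW17} T.~Cohen and M.~Welling. Steerable CNNs. In \emph{ICLR}, 2017.

\bibitem{CM78} R.~R. Coifman and Y.~Meyer. Commutateurs d'int\'egrales singuli\`eres et op\'erateurs multilin\'eaires. \emph{Ann. Inst. Fourier}, 28(3), 1978.

\bibitem{DM21} N.~Dym and H.~Maron. On the universality of rotation equivariant point cloud networks. In \emph{ICLR}, 2021.

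\bibitem{GLZ} L.~Gao, G.~Lin, and W.~Zhu. Deformation robust roto-scale-translation equivariant CNNs. arXiv:2111.10978, 2021.

\bibitem{Ghosh} R.~Ghosh and A.~K. Gupta. Scale steerable filters for locally scale-invariant convolutional neural networks. arXiv:1906.03861, 2019.

\bibitem{Grafakos} L.~Grafakos. \emph{Classical Fourier Analysis}. Springer, third edition, 2014.

\bibitem{KL20} P.~Kidger and T.~Lyons. Universal approximation with deep narrow networks. In \emph{COLT}, 2020.

\bibitem{Knigge} D.~M. Knigge, D.~W. Romero, and E.~J. Bekkers. Exploiting redundancy: separable group convolutional networks on Lie groups. In \emph{ICML}, 2022.

\bibitem{KS20} W.~Kumagai and A.~Sannai. Universal approximation theorem for equivariant maps by group CNNs. arXiv:2012.13882, 2020.

\bibitem{PL26} A.~Perzanowski and T.~Lindeberg. Similarity-covariant Gaussian derivative residual networks for joint generalisation over scales and image orientations. arXiv:2612.05922, 2026.

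\bibitem{Puspoki} Z.~P\"usp\"oki, J.~P. Ward, D.~Sage, and M.~Unser. On the continuous steering of the scale of tight wavelet frames. \emph{SIAM J. Imaging Sci.}, 9, 2016.

\bibitem{SESN} I.~Sosnovik, M.~Szmaja, and A.~Smeulders. Scale-equivariant steerable networks. In \emph{ICLR}, 2020.

\bibitem{Taylor} M.~E. Taylor. \emph{Pseudodifferential Operators and Nonlinear PDE}. Birkh\"auser, 1991.

\bibitem{WC19} M.~Weiler and G.~Cesa. General $E(2)$-equivariant steerable CNNs. In \emph{NeurIPS}, 2019.

\bibitem{Harmonic} D.~E. Worrall, S.~J. Garbin, D.~Turmukhambetov, and G.~J. Brostow. Harmonic networks: deep translation and rotation equivariance. In \emph{CVPR}, 2017.

\bibitem{WW19} D.~Worrall and M.~Welling. Deep scale-spaces: equivariance over scale. In \emph{NeurIPS}, 2019.

\bibitem{Yarotsky} D.~Yarotsky. Universal approximations of invariant maps by neural networks. \emph{Constr. Approx.}, 55, 2022.

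\bibitem{DeepSets} M.~Zaheer, S.~Kottur, S.~Ravanbakhsh, B.~P\'oczos, R.~Salakhutdinov, and A.~Smola. Deep sets. In \emph{NeurIPS}, 2017.

\bibitem{Zhu} W.~Zhu, Q.~Qiu, R.~Calderbank, G.~Sapiro, and X.~Cheng. Scaling-translation-equivariant networks with decomposed convolutional filters. arXiv:1909.11193, 2019.

\end{thebibliography}
\end{document}
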